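# On the Latent Dimension of Mixture-of-Experts: Whitney Embedding with a Router

Claude

*Autonomous unpublished manuscript*

## Abstract

A single linear encoder needs $2d+1$ coordinates to represent every $d$-dimensional manifold. A mixture-of-experts network (MoE) needs only $d$ if it has one expert per chart, but the number of experts then depends on the geometry. We determine what a fixed number $E\ge2$ of experts can achieve. For experts with bounded Lipschitz constants, the worst-case latent dimension for uniform approximation is exactly $d+\max\{1,\lfloor d/E\rfloor\}$. For unconstrained experts it is $d+d/(2^E-1)$, up to an additive constant depending only on $E$. Random encoders attain both bounds on every compact manifold, whatever its curvature, volume or ambient dimension. Thus latent dimension $d+1$ takes about $d/2$ experts in the first setting and $\Theta(\log d)$ in the second. With linear gating, no fixed number of experts improves on $2d+1$.

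## 1 Introduction

Wang and E (2025) showed that an MoE can approximate a function on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ by giving each chart its own expert. For their highly regular atlases the charts are linear, so an expert reads only $d$ linear measurements of the input. This led them to propose experts consisting of an encoder into $\mathbb R^d$ and a small network, trained with a reconstruction loss.

In that construction the manifold dictates the number of experts. Charts are smaller than the reach, and their number is at least of order $\operatorname{vol}(\mathcal M)/\operatorname{reach}(\mathcal M)^d$. In practice the number of experts is fixed before the data are seen. We therefore reverse the question:

> *Given $E$ experts, how many linear measurements of the input must each expert read?*

Whitney's theorem gives $2d+1$ for $E=1$. A choice among finitely many experts supplies no continuous coordinate, so it is not clear that it helps much. We find that one routing bit already saves a constant fraction of the coordinates. **Our contributions** are the following.

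- **Stable experts.** For $E\ge2$, almost any $E$ linear maps into dimension $d+\max\{1,\lfloor d/E\rfloor\}$ are bi-Lipschitz on the members of some open cover of $\mathcal M$. This dimension is optimal for every $d$ and $E$, and it preserves the approximation rate of Wang and E.

- **Unconstrained experts.** If Lipschitz constants may grow with the accuracy, the excess over $d$ falls to about $d/(2^E-1)$. A Borsuk–Ulam argument gives a lower bound that matches up to a constant depending only on $E$.

- **The role of the gate.** Both savings disappear when the gate is linear, or more generally of fixed size.

| | Worst-case latent dimension | Experts needed for dimension $d+1$ |
|---|---|---|
| One encoder (Whitney) | $2d+1$ | not applicable |
| $E$ experts, linear gate | $2d+1$ | no fixed number |
| $E$ stable experts | $d+\max\{1,\lfloor d/E\rfloor\}$ | $\max\{2,\lceil (d+1)/2\rceil\}$ |
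| $E$ unconstrained experts | $d+\frac{d}{2^E-1}+O_E(1)$ | $\Theta(\log d)$ |

## 2 Related Works

**Expressive power of MoE.** Besides Wang and E (2025), expressivity has been studied through granularity (Boix-Adserà and Rigollet, 2025) and linear regions (Su et al., 2026). Wong et al. (2026) bound the rank needed by the router. LatentMoE (Elango et al., 2026) routes on the full input and gives its experts a shared linear projection of it. We study how the rank needed by the experts depends on their number.

**Linear embeddings.** Almost every linear map into more than $2d$ dimensions is injective on a compact set of box dimension $d$, with a Hölder inverse (Whitney, 1936; Sauer et al., 1991; Hunt and Kaloshin, 1999). More than $d$ dimensions suffice if a null set may be discarded (Alberti et al., 2019; Barański et al., 2020). The inverse is then pointwise Hölder, but in general not uniformly so (Barański et al., 2023, Remark 1.8). Our guarantees lie between these two thresholds and hold uniformly over all inputs.

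**Atlases.** Shaham et al. (2018) and Chen et al. (2019) use linear charts whose number depends on the geometry. Covers by few nonlinearly embeddable sets were studied by Berstein (1968) and Hopkins (1989). Nonlinear autoencoder atlases appear in Schonsheck et al. (2019) and Paluzo-Hidalgo and Ike (2026). Nonlinear charts can ignore how the manifold sits in $\mathbb R^D$. Linear charts cannot, yet our chart counts depend only on the manifold and latent dimensions.

## 3 Preliminaries

**Basic notations.** We write $|\cdot|$ for the Euclidean norm, $[E]=\{1,\dots,E\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Throughout, $\mathcal M\subset\mathbb R^D$ is a compact smooth submanifold of dimension $d\ge1$, without boundary and not necessarily connected. "Almost every" refers to Lebesgue measure, or equivalently to independent standard Gaussian entries.

### 3.1 MoE networks with linear encoders

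**Hypothesis class $\mathcal G^{E,r}$.** We consider the top-1 networks
$$
\Psi(x)=F_{i(x)}(x),\qquad F_i(x)=g_i(A_ix),\qquad i(x)=\arg\max_{i\in[E]}\tau_i(x).
$$
The *encoders* are matrices $A_i\in\mathbb R^{r\times D}$, and $r$ is the *latent dimension*. The gate $\tau$ and the maps $g_i$ are dense ReLU networks. Ties go to the smallest index.

As in Wang and E (2025), $\Psi$ can be written as a depth-2 MoE whose first layer outputs $(x,\tau(x))$. Any expert whose first hidden layer has width $r$ has the form $g_i\circ A_i$.

**Definition 3.1.** The class $\mathcal G^{E,r}$ is *universal* on $\mathcal M$ if, for every $q$, every Lipschitz $f:\mathcal M\to\mathbb R^q$ and every $\varepsilon>0$, some $\Psi\in\mathcal G^{E,r}$ satisfies $\sup_{\mathcal M}|f-\Psi|\le\varepsilon$. It is *stably universal* if, in addition, the Lipschitz constants of the $F_i$ on $\mathbb R^D$ can be bounded independently of $\varepsilon$.

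Let $r_{\rm univ}(d,E)$ and $r_{\rm stab}(d,E)$ be the least $r$ for which the respective property holds on every $d$-dimensional $\mathcal M$ in every $\mathbb R^D$.

All parts of the network may depend on $f$ and $\varepsilon$. Our lower bounds concern the *reconstruction error* $\sup_{x\in\mathcal M}|\Psi(x)-x|$.

### 3.2 Classical results

**Theorem 3.2** (Yang and Zhou, 2024, in the form of Wang and E, 2025, Theorem 3.1). *On a ball in $\mathbb R^d$, two-layer ReLU networks of width $m$ approximate a $\mathcal C^\kappa$ function uniformly with error $\tilde O(m^{-(\kappa/d\wedge1/2)})$.*

The next result is used for a single low-dimensional case.

**Theorem 3.3** (Mather, 1973). *Let $Y\subset\mathbb R^D$ be a smooth submanifold. For almost every $A\in\mathbb R^{4\times D}$, the map $A|_Y$ has normal crossings. If $Y$ is compact of dimension 3, it is also stable in the sense of singularity theory.*

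By the standard normal forms, such a stable map has one of two forms near each fiber. It consists either of at most four immersed sheets in general position, or of a sheet with a curve of cross-caps and at most one further, transverse, immersed sheet.

## 4 Theory for Stable Experts

### 4.1 Linear atlases

**Definition 4.1.** An *$(\varepsilon,\Lambda)$-atlas* of a compact set consists of a relatively open cover $U_1,\dots,U_E$ and matrices $A_i\in\mathbb R^{r\times D}$ such that
$$
|x-y|\le\varepsilon+\Lambda|A_i(x-y)|\qquad\text{for all }x,y\in U_i.
$$
It is a *linear atlas* if $\varepsilon=0$. The sets $U_i$ may be disconnected or empty.

In a linear atlas of $\mathcal M$, each $A_i|_{U_i}$ is a smooth embedding. The highly regular atlases of Wang and E correspond to $r=d$.

### 4.2 Theoretical results and insights

**Theorem 4.2 (Main result).** *For all $d\ge1$ and $E\ge2$,*
$$
r_{\rm stab}(d,E)=r_*:=d+\max\{1,\lfloor d/E\rfloor\}.
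$$
*More precisely:*

1. *If $r\ge r_*$, then for every $\mathcal M$, almost every tuple $(A_1,\dots,A_E)$ belongs to a linear atlas of $\mathcal M$.*
2. *If $r<r_*$, there is an $\mathcal M$ on which any $\Lambda$-Lipschitz experts $g_i\circ A_i$, under any assignment of inputs to experts, have reconstruction error at least $1/(8E^4(1+\Lambda))$.*

For example, two random linear maps into $\mathbb R^4$ suffice for any 3-manifold, whereas a single encoder may need $\mathbb R^7$. The additional coordinates do not affect the approximation exponent.

**Corollary 4.3.** *Let $E\ge2$ and $r\ge r_*$. For almost every tuple of encoders there is a fixed two-layer gate with the following property. For every $f\in\mathcal C^\kappa(\mathcal M)$ and all large $m$, there are three-layer networks $g_i$ of width $m$ such that*
$$
\sup_{\mathcal M}|f-\Psi|=\tilde O\big(m^{-(\kappa/d\,\wedge\,1/2)}\big).
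$$

**Key insight.** Let $k=r-d\ge1$. The first encoder fails only where it kills a tangent vector or identifies two inputs. This happens on a set of dimension at most $d-k$. The second expert need only handle a neighborhood of that set, the third a neighborhood of what remains, and so on.

> *Each further expert lowers the dimension of the unresolved set by $k+1$.*

This proves sufficiency when $E(k+1)>d+1$. At the threshold $E(k+1)=d+1$, a zero-dimensional set survives, and the proof hands it back to the first expert. Below the threshold, a product of spheres has a point at which every encoder kills a tangent vector. The proofs are in Appendix A.

**Comparison with prior works.** Corollary 4.3 has the depth and the rate of Theorem 4.8 of Wang and E (2025). With $r=d+1$ it uses $\max\{2,\lceil(d+1)/2\rceil\}$ linear charts, in place of a number determined by volume and reach. The geometry still affects the size of the gate and the constants.

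### 4.3 Practical Suggestions

**Use a nonlinear gate.** Wang and E recommend nonlinear gating because their construction approximates a partition of unity. For reducing the worst-case latent dimension, every construction needs it.

**Proposition 4.4.** *For all $d,E\ge1$ and $s\ge0$, there are $\mathcal M\subset\mathbb R^{2d+1}$ and $c>0$ such that every $\Psi\in\mathcal G^{E,2d}$ whose gate has at most $s$ hidden neurons has reconstruction error at least $c$.*

The case $s=0$ covers affine gates.

**Give each expert its own encoder.** The encoders in Theorem 4.2 may be random and frozen. Sharing them removes almost all of the saving.

**Proposition 4.5.** *If $A_1=\dots=A_E$ is required, stable universality on the torus $(S^1)^d\subset\mathbb R^{2d}$ needs $r\ge2d$, for every $E$.*

## 5 Theory for Unconstrained Experts

Theorem 4.2 leaves open whether increasingly steep experts can work with fewer coordinates. They can, and the dependence on $E$ becomes exponential.

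**Theorem 5.1 (Main result).** *For all $d\ge1$ and $E\ge2$,*
$$
d+\Big(\frac{d}{2^E-1}-3E\,2^E\Big)_+\;<\;r_{\rm univ}(d,E)\;\le\; d+\Big\lfloor\frac{d}{2^E-1}\Big\rfloor+1 .
$$
*The lower bound holds for arbitrary continuous $g_i$ and arbitrary assignments of inputs to experts.*

Two experts therefore need $4d/3+O(1)$ coordinates, compared with $3d/2+O(1)$ under stability. Latent dimension $d+1$ suffices if $2^E\ge d+2$, and fails if $d\ge3E\,4^E$. The number of experts it requires thus lies between $(\frac12-o(1))\log_2d$ and $\lceil\log_2(d+2)\rceil$.

The upper bound needs only polynomially large Lipschitz constants, and it extends to fractal sets.

**Theorem 5.2.** *Let $X\subset\mathbb R^D$ be a compact set that can be covered by $O(\delta^{-d})$ balls of radius $\delta$, where $d>0$ is real. Let $E\ge1$ and suppose*
$$
\alpha:=1-\frac{2^E}{2^E-1}\cdot\frac dr>0 .
$$
*Fix $\beta>1/\alpha$. Then almost every tuple $(A_1,\dots,A_E)$ belongs, for all small $\varepsilon$, to an $(\varepsilon,O(\varepsilon^{-\beta}))$-atlas of $X$.*

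For $E=1$, $\alpha=1-2d/r$ is the exponent of Hunt and Kaloshin (1999).

**Key insight.** At a fixed accuracy, only collisions between distant inputs matter. An input must be passed on only if it collides with another input that is also unresolved. An unresolved set of dimension $z$ therefore leaves one of dimension $2z-r$.

> *Each expert doubles the codimension $r-z$ of the unresolved set.*

The same squaring of densities drives multilevel hashing (Broder and Karlin, 1990). To show that no scheme does substantially better, we build a manifold containing a continuous family of $E$-dimensional parallelepipeds whose $i$-th edges are invisible to expert $i$. A topological argument then finds an $i$-th edge at both ends of which expert $i$ must be accurate. The proofs are in Appendix B.

## 6 Conclusion and Future Work

Routing among $E$ experts divides the excess dimension in Whitney's theorem by about $E$ for stable experts, and by about $2^E-1$ for unconstrained ones. These are worst-case statements about top-1 routing, linear encoders and uniform error.

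**Remaining gaps.** The stable threshold is exact. For unconstrained experts with $r=d+1$, our bounds on the number of experts differ by a factor of about two. We also do not estimate the size of the gate, or the stable Lipschitz constants, in terms of reach and volume.

**Deep encoders.** A stack of $L$ routed linear layers produces $E^L$ encoders, so our lower bounds apply to it with $E^L$ in place of $E$. Whether narrow stacks attain them is open, because their encoders share factors.

# Appendix

## A Proofs in Section 4

### A.1 From atlases to networks

**Lemma A.1.** *Given an $(\varepsilon,\Lambda)$-atlas of a compact set $X$, there are compact sets $C_i\subset U_i$ and a two-layer gate with $x\in C_{i(x)}$ for all $x\in X$. For every 1-Lipschitz $f:X\to\mathbb R$ and $\eta>0$, there are $\sqrt r\Lambda$-Lipschitz ReLU networks $g_i$ with $\sup_X|f-\Psi|\le\varepsilon+\eta$.*

*Proof.* The gate is that of Wang and E (2025). Take a continuous partition of unity $(\rho_i)$ subordinate to $(U_i)$, and two-layer networks $\tau_i$ within $1/(4E)$ of $\rho_i$. Since $\max_i\rho_i\ge1/E$, the selected index satisfies $\rho_{i(x)}(x)\ge1/(2E)$. Set $C_i=\{\rho_i\ge1/(2E)\}$.

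For nonempty $C_i$, take a finite net $P_i\subset C_i$ and use McShane's formula
$$
g_i(z)=\min_{y\in P_i}\big(f(y)+\Lambda\|z-A_iy\|_1\big).
$$
This is a ReLU network with the stated Lipschitz constant. For $x\in C_i$, the atlas inequality gives $g_i(A_ix)\ge f(x)-\varepsilon$. A sufficiently fine net gives $g_i(A_ix)\le f(x)+\eta$. ∎

Applying the lemma to each coordinate of $f$ shows that a linear atlas implies stable universality. The two parts of Theorem 4.2 therefore give the formula for $r_{\rm stab}$.

### A.2 Proof of Theorem 4.2(1)

Put $k=r-d$. The hypothesis says that $k\ge1$ and $E(k+1)\ge d+1$. For a matrix $A$ and sets $Y,Z\subset\mathcal M$, define
$$
\begin{aligned}
\Sigma_A&=\{x\in\mathcal M: A|_{T_x\mathcal M}\text{ is not injective}\},\\
\Delta_A(Y,Z)&=\{x\in Y: Ax=Ay\text{ for some }y\in Z\setminus\{x\}\},\\
B_A(Z)&=(Z\cap\Sigma_A)\cup\Delta_A(Z,Z).
\end{aligned}
$$
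Distinct points with the same image are called *$A$-partners*. The operator $B_A$ is monotone, and $B_A(Z)\subset Z$. We abbreviate $\Sigma_i=\Sigma_{A_i}$ and $B_i=B_{A_i}$, and set
$$
Z_0=\mathcal M,\qquad Z_i=B_i(Z_{i-1}).
$$

**Constructing the cover.**

**Lemma A.2.** *If $Z$ is compact, so is $B_A(Z)$. If moreover $B_A(Z)=\emptyset$, then $A$ is bi-Lipschitz on a neighborhood of $Z$ in $\mathcal M$.*

*Proof.* The set $\Sigma_A$ is closed. Suppose that points $x_n\ne y_n$ of $\mathcal M$ converge to $x,y\in Z$, and that $|A(x_n-y_n)|/|x_n-y_n|\to0$. If $x\neq y$, they are partners. If $x=y$, the normalized secants accumulate at a unit tangent vector in $\ker A$. In both cases $x\in B_A(Z)$. Both assertions follow by passing to subsequences. ∎

**Lemma A.3.** *Let $I\subset\mathcal M$ be compact with $B_1(I)=\emptyset$. Suppose that $B_E\circ\dots\circ B_2(Y)=\emptyset$ for every compact $Y\subset Z_1\setminus I$. Then $(A_i)$ belongs to a linear atlas. In particular, this holds if $B_1(Z_E)=\emptyset$.*

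*Proof.* Choose an open $V\supset I$ on which $A_1$ is bi-Lipschitz. Put $Y_1=Z_1\setminus V$ and $Y_i=B_i(Y_{i-1})$, so that $Y_E=\emptyset$.

We choose $U_E,\dots,U_2$ in this order. Suppose that $U_{i+1},\dots,U_E$ cover $Y_i$. The compact set $C=Y_{i-1}\setminus\bigcup_{j>i}U_j$ satisfies $B_i(C)\subset C\cap Y_i=\emptyset$. Let $U_i$ be the open neighborhood of $C$ given by Lemma A.2. Then $U_i,\dots,U_E$ cover $Y_{i-1}$.

Finally let $C=\mathcal M\setminus\bigcup_{j\ge2}U_j$. Every point of $C\cap\Sigma_1$, and every pair of $A_1$-partners in $C$, lies in $C\cap Z_1\subset V$. As $V$ contains no such point or pair, $B_1(C)=\emptyset$, and Lemma A.2 supplies $U_1$.

For the last assertion take $I=Z_E$. By monotonicity, $B_E\circ\dots\circ B_2(Y)\subset Y\cap Z_E=\emptyset$. ∎

**Dimension estimates.**

Let $\dim$ denote packing dimension (Mattila, 1995). It is the infimum of the numbers $s$ for which the set is a countable union of bounded sets of upper box dimension less than $s$. It is countably stable, subadditive under products, and not increased by Lipschitz maps. We set $\dim\emptyset=-\infty$, so a negative upper bound means that a set is empty.

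**Lemma A.4.** *For fixed $Y,Z\subset\mathcal M$ and almost every $A$,*
$$
\dim(Y\cap\Sigma_A)\le\dim Y-(k+1),\qquad \dim\Delta_A(Y,Z)\le\dim Y+\dim Z-r.
$$
*Consequently,*
$$
\dim Z\le d-1\quad\Longrightarrow\quad\dim\big(Y\cap B_A(Z)\big)\le\dim Y-(k+1).\tag{1}
$$

*Proof.* We use the standard covering argument, as in Sauer et al. (1991). For Gaussian $A$ and $v\neq0$,
$$
\mathbb P(|Av|\le t)\le(t/|v|)^r.\tag{2}
$$
We claim that for any $P\subset\mathbb R^D\times(\mathbb R^D\setminus\{0\})$, almost surely
$$
\dim\{(x,v)\in P:Av=0\}\le\dim P-r.\tag{3}
$$

Fix $s>\dim P$. After a countable decomposition, we may assume that $|v|\ge c>0$ on $P$, and that $O(\delta^{-s})$ balls of radius $\delta$ centered in $P$ cover $P$. Take $\delta=2^{-n}$. Once $n\ge\|A\|$, a ball with center $(x_0,v_0)$ can contain a solution only if $|Av_0|\le n\delta$.

By (2), Markov's inequality and Borel–Cantelli, the number of such balls is almost surely $O(n^{r+2}\delta^{r-s})$. The solution set thus has upper box dimension at most $s-r$, and is empty if $s<r$. Letting $s$ decrease along a sequence proves (3).

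Apply (3) to the unit tangent vectors of $\mathcal M$ over $Y$, which form a set of dimension at most $\dim Y+d-1$. Then apply it to $\{(x,x-y):x\in Y,\ y\in Z,\ x\ne y\}$. ∎

We use this lemma for $A_i$ whenever $Y$ and $Z$ depend only on the other matrices, and we reveal the matrices in several orders. Each conclusion transferred between orders says that a fiber of a $\sigma$-compact set of pairs $((A_i),x)$ is empty. This is a Borel condition, so Fubini's theorem applies. Belonging to a linear atlas is an open condition on $(A_i)$, so it too is Borel.

Lemma A.4 gives $\dim Z_1\le d-k$. Then (1) gives
$$
\dim Z_i\le d+1-i(k+1)\qquad(i\ge1).\tag{4}
$$
For $i\ge2$ put $\Delta_i=\Delta_{A_i}(Z_{i-1},Z_{i-1})$. By (4) and Lemma A.4,
$$
\dim\Delta_i\le d-i(k+1)-\big[(i-2)(k+1)+k-2\big].
$$
The bracket is nonnegative unless $(i,k)=(2,1)$. Apart from this exception, applying (1) to $A_{i+1},\dots,A_E$ gives $\dim(\Delta_i\cap Z_E)\le d-E(k+1)<0$. Hence $\Delta_i\cap Z_E=\emptyset$, and
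$$
Z_E\subset\Sigma_i\qquad\text{for all }i\ge2\text{ with }(i,k)\ne(2,1).\tag{5}
$$

**Returning the remainder to the first expert.**

*Case 1: $k\ge2$.* The set $S=\Sigma_2\cap\dots\cap\Sigma_E$ does not depend on $A_1$. It satisfies $\dim S\le d-(E-1)(k+1)\le k\wedge(d-1)$. By (1), $B_1(S)=\emptyset$. By (5), $B_1(Z_E)=\emptyset$, and Lemma A.3 applies.

*Case 2: $k=1$ and $E\ge3$.* The set $S=\Sigma_3\cap\dots\cap\Sigma_E$ satisfies $\dim S\le d-2(E-2)\le3\wedge(d-1)$. By (1), $\dim B_1(S)\le1$. Neither $B_1(S)$ nor $Z_1$ depends on $A_2$, so (1) gives $B_1(S)\cap Z_2=\emptyset$. By (5), $B_1(Z_E)\subset B_1(S)\cap Z_2=\emptyset$.

*Case 3: $k=1$, $E=2$ and $d\le2$.* Here $Z_2=\emptyset$ by (4).

*Case 4: $k=1$, $E=2$ and $d=3$.* Reveal $A_2$ first. We have $\dim\Sigma_2\le1$, $\dim B_2(\mathcal M)\le2$ and $r=4$, so almost surely
$$
\Delta_{A_1}(\Sigma_2,B_2(\mathcal M))=\emptyset.\tag{6}
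$$

Now reveal $A_1$ first. Let $\Theta$ be the set of points whose $A_1$-fiber meets $\Sigma_1$ or has at least three points. By Theorem 3.3 and the normal forms, $\dim\Theta\le1$. Moreover $Y=Z_1\setminus\Theta$ is a smooth surface, each point of which has exactly one $A_1$-partner.

For almost every $A_2$, three further facts hold. By (1), $Z_2\cap\Theta=\emptyset$, so $Z_2\subset Y$. By (3), applied to the unit tangent bundle of $Y$, the map $A_2|_Y$ is an immersion. By Theorem 3.3, its double points are transverse and it has no triple points.

It follows that $\Delta_2$ is finite. Otherwise a sequence of distinct pairs of $A_2$-partners would converge in the compact set $Z_2\times Z_2\subset Y\times Y$. A limit on the diagonal contradicts the local injectivity of an immersion. A limit off the diagonal is impossible because transverse double points are isolated.

Join two points of $\Delta_2$ if they are $A_1$-partners or $A_2$-partners. This graph is a union of two matchings, so it is bipartite. Let $\Delta^+$ be one side, and put
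$$
I=(Z_1\cap\Sigma_2)\cup\Delta^+\subset Z_2 .
$$
The set $I$ is compact, and it avoids $\Sigma_1\subset\Theta$. By (6) and the bipartition, it contains no pair of $A_1$-partners. Thus $B_1(I)=\emptyset$. The set $Z_1\setminus I$ avoids $\Sigma_2$ and contains no pair of $A_2$-partners. Lemma A.3 completes the proof. ∎

### A.3 Proofs of Theorem 4.2(2) and Proposition 4.5

**Lemma A.5.** *Every coloring of $\{0,\dots,E\}^E$ by $[E]$ has, for some $i$, two distinct points of color $i$ that differ only in coordinate $i$.*

*Proof.* Otherwise each color is used at most $(E+1)^{E-1}$ times, and $E(E+1)^{E-1}<(E+1)^E$. ∎

**Products of spheres.**

Let $\mathcal M=\prod_aS^{n_a}\subset\prod_a\mathbb R^{n_a+1}$. Suppose that there are unit vectors $v_i\in\ker A_i$ whose span has dimension at most $\min_an_a$. Let the experts be $\Lambda$-Lipschitz, with reconstruction error $\varepsilon$.

In each factor, choose a unit vector $x_a$ orthogonal to the corresponding components of all the $v_i$. Then every $v_i$ is tangent to $\mathcal M$ at $x=(x_a)$.

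For $\delta>0$ and $j\in\{0,\dots,E\}^E$, put $u(j)=\delta\sum_ij_iv_i$. Obtain $y(j)\in\mathcal M$ by normalizing each component of $x+u(j)$. Since $\sqrt{1+t^2}-1\le t^2/2$,
$$
|y(j)-x-u(j)|\le|u(j)|^2/2\le E^4\delta^2/2 .
$$
Color $j$ by the expert assigned to $y(j)$. Lemma A.5 gives points $y,y'$ assigned to the same expert $i$, with
$$
y-y'=tv_i+e,\qquad|t|\ge\delta,\qquad|e|\le E^4\delta^2 .
$$
Since $F_i(y)=F_i(y'+e)$, we have $\delta-|e|\le|y-y'|\le2\varepsilon+\Lambda|e|$. Taking $\delta=1/(2E^4(1+\Lambda))$ yields
$$
\varepsilon\ge\frac1{8E^4(1+\Lambda)} .
$$

If $d\ge E$, take $\lfloor d/E\rfloor$ spheres, each of dimension at least $E$, with total dimension $d$. The ambient dimension is $r_*>r$, so the vectors $v_i$ exist. This proves Theorem 4.2(2) for $d\ge E$.

For Proposition 4.5, take $d$ circles and $v_1=\dots=v_E$ in the common kernel.

**Combining local obstructions.**

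Fix $D>r$. Let $K=(K_1,\dots,K_E)$ be a tuple of $(D-r)$-dimensional subspaces of $\mathbb R^D$. We say that $\mathcal M$ *obstructs* $K$ if the reconstruction error is at least $1/2$ for every assignment and all continuous maps $F_i$ invariant under translation by $K_i$.

**Lemma A.6.** *Suppose that for every $K$, some $d$-manifold obstructs all tuples in a neighborhood of $K$. Then there is a $d$-manifold on which all continuous experts of latent dimension at most $r$, under any assignment, have reconstruction error at least $1/2$.*

*Proof.* The space of tuples is compact, so finitely many of the neighborhoods cover it. Obstruction is preserved by translating or enlarging the manifold. Take a union of disjoint translates of the finitely many manifolds. Each $\ker A_i$ contains a subspace of dimension $D-r$, and the claim follows. ∎

**Latent dimension $d$ never suffices.**

Take $r=d$ and $D=d+1$. Given lines $K_i$, choose a unit vector $\nu$ orthogonal to none of them. For $K'$ near $K$, let $u_i\in K_i'$ satisfy $\langle\nu,u_i\rangle=(E+1)^{i-1}$.

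The points $\sum_ij_iu_i$, for $j\in\{0,\dots,E\}^E$, have distinct integer heights along $\nu$. They stay in a fixed ball as $K'$ varies in a small neighborhood. For each of these heights, take a smoothly flattened $d$-sphere containing the corresponding slice of the ball. Make the spheres thin enough to be disjoint.

Their union contains all the points. By Lemma A.5, two points at distance at least 1 receive the same output, so the union obstructs $K'$. Lemma A.6 now gives Theorem 4.2(2) for $d<E$. It also gives
$$
r_{\rm univ}(d,E)>d\qquad\text{for all }d,E.\tag{7}
$$
∎

### A.4 Proof of Corollary 4.3

Take a linear atlas and the gate of Lemma A.1. Fix $i$. The set $\mathcal N=A_i(U_i)$ is an embedded $d$-manifold in $\mathbb R^r$. We must approximate $\bar f=f\circ(A_i|_{U_i})^{-1}$ on the compact set $C=A_i(C_i)$. We localize in the manner of Shaham et al. (2018).

Cover $C$ by finitely many open cubes $Q_j=c_j+(-\rho_j,\rho_j)^r$ centered in $C$. Choose them so small that $\mathcal N\cap\overline{2Q_j}$ is compact, and that a linear map $\phi_j$ sends $\mathcal N\cap2Q_j$ diffeomorphically onto an open subset of $\mathbb R^d$. Choose smooth functions $\psi_j$, compactly supported in $Q_j$, whose sum is 1 on $C$.

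The function $(\psi_j\bar f)\circ\phi_j^{-1}$ extends by zero to a $\mathcal C^\kappa$ function on $\mathbb R^d$. Theorem 3.2 gives a two-layer network $u_j$ of width $m$ that approximates it on $\phi_j(C)$ within $\eta=\tilde O(m^{-(\kappa/d\wedge1/2)})$. Define
$$
h_j(z)=\sum_{a=1}^r\big[(z_a-c_{j,a}-\rho_j)_++(c_{j,a}-z_a-\rho_j)_+\big],\qquad S(u,h)=(u-h)_+-(-u-h)_+,
$$
$$
g_i(z)=\sum_jS\big(u_j(\phi_jz),\lambda_jh_j(z)\big),\qquad\lambda_j=\rho_j^{-1}\sup_C|u_j\circ\phi_j| .
$$

Fix $z\in C$. If $z\in Q_j$, the $j$-th term equals $u_j(\phi_jz)$. If $z\in2Q_j\setminus Q_j$, its absolute value is at most $|u_j(\phi_jz)|\le\eta$. If $z\notin2Q_j$, it vanishes. In every case it is within $\eta$ of $\psi_j(z)\bar f(z)$.

Thus $g_i$ has error $O(\eta)$, three layers and width $O(m)$. Rescaling $m$ by a constant finishes the proof. ∎

### A.5 Proof of Proposition 4.4

Let $D=2d+1$. Under each of the at most $2^s$ activation patterns of the gate, all preactivations and all differences $\tau_i-\tau_j$ are affine. The nonconstant ones define at most $H=2^s(s+E^2)$ hyperplanes. By induction over the layers, $i(x)$ is constant on any ball that avoids them.

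Take $DH+1$ points on the moment curve. Around them take disjoint balls so small that no hyperplane meets more than $D$ of them. For every admissible gate, some ball is then assigned entirely to one expert.

Let $\mathcal M$ consist of one scaled copy, in each ball, of the two $d$-spheres
$$
S=\{(u,t,0):|u|^2+t^2=1\},\qquad S'=\{(0,t,v):(t-1)^2+|v|^2=1\}
$$
in $\mathbb R^d\times\mathbb R\times\mathbb R^d$. Their linking number is $\pm1$, so $(x,y)\mapsto(x-y)/|x-y|$ maps $S\times S'$ onto $S^{2d}$. Every linear map with a nonzero kernel therefore identifies a point of $S$ with a point of $S'$. The error is at least half the least distance between the scaled spheres. ∎

## B Proofs in Section 5

### B.1 Proof of Theorem 5.2

It suffices to treat $\varepsilon=2^{-n}$ for large $n$. Put $\delta=\varepsilon^\beta$, noting that $\beta>1$. Fix a set $P_0\subset X$ of size $O(\delta^{-d})$ whose open $\delta$-balls cover $X$.

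**Assigning the net.**

Say that $p$ and $q$ *collide* under $A$ if $|p-q|\ge\varepsilon/2$ and $|A(p-q)|\le n\delta$. By (2), this has probability at most $\gamma=(2n\delta/\varepsilon)^r$. Let $P_i$ consist of the points of $P_{i-1}$ that collide under $A_i$ with another point of $P_{i-1}$.

Conditionally on $A_1,\dots,A_{i-1}$, Markov's inequality gives $|P_i|\le n^2\gamma|P_{i-1}|^2$ with probability at least $1-n^{-2}$. By Borel–Cantelli, almost surely for all large $n$,
$$
|P_E|\le(n^2\gamma)^{2^E-1}|P_0|^{2^E}\le n^{O(1)}\,\varepsilon^{\,r(2^E-1)(\alpha\beta-1)}<1 .
$$

**The final estimate.**

Let $U_i$ be the union of the open $\delta$-balls in $X$ around the points of $P_{i-1}\setminus P_i$. These sets cover $X$ because $P_E=\emptyset$.

Suppose that $x,y\in U_i$ and $|x-y|>\varepsilon$. For large $n$, the centers of their balls are at distance at least $\varepsilon-2\delta\ge\varepsilon/2$. The centers do not collide under $A_i$, so
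$$
|A_i(x-y)|\ge(n-2\|A_i\|)\delta\ge\delta .
$$
We obtain an $(\varepsilon,\operatorname{diam}(X)/\delta)$-atlas. ∎

### B.2 Proof of Theorem 5.1

The upper bound follows from Theorem 5.2 and Lemma A.1. By (7), it remains to rule out every integer $r$ with
$$
d\le r\le\frac{2^Ed}{2^E-1}-3E\,2^E.\tag{8}
$$

Put $n=E\,2^{E-1}$ and $X=(S^n)^E$. The group $G=(\mathbb Z/2)^E$ acts freely on $X$, with the generator $\sigma_i$ negating the $i$-th component.

**The topological obstruction.**

**Lemma B.1.** *If closed sets $C_1,\dots,C_E$ cover $X$, there are $i$ and $x$ such that $x$ and $\sigma_ix$ both lie in $C_i$.*

*Proof.* We use the Borsuk–Ulam argument for products of spheres (Fadell and Husseini, 1988). Let $\delta_i(x)=\operatorname{dist}(x,C_i)$, with $\delta_i\equiv1$ if $C_i$ is empty. For each $i$ and each character $\chi$ of $G$ with $\chi(\sigma_i)=-1$, put
$$
\varphi_{i,\chi}(x)=\sum_{g\in G}\chi(g)\,\delta_i(gx).
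$$
There are $n$ such functions, and $\varphi_{i,\chi}(gx)=\chi(g)\varphi_{i,\chi}(x)$. Together they form a section of a sum of $n$ line bundles over $X/G=(\mathbb{RP}^n)^E$.

The top Stiefel–Whitney class of this sum is a product of $n$ nonzero linear forms in
$$
H^*(X/G;\mathbb F_2)=\mathbb F_2[t_1,\dots,t_E]/(t_1^{n+1},\dots,t_E^{n+1}).
$$
It is nonzero, since there are no relations in degree $n$. Hence the functions have a common zero $x$.

By Fourier inversion on $G$, $\delta_i(\sigma_ix)=\delta_i(x)$ for every $i$. Choose $i$ with $x\in C_i$. ∎

**A family of parallelepipeds.**

Put $D=r+n+1$, $b=D-d$ and $c=\dim X=En$. Since $3E\,2^E=6n$, condition (8) gives
$$
D-2^Eb=2^Ed-(2^E-1)D\ge(2^E-1)(5n-1)\ge E(n+1)+3c.\tag{9}
$$
We verify the hypothesis of Lemma A.6. Fix subspaces $K_1,\dots,K_E$ of dimension $n+1$. By (9), there is an orthogonal decomposition $\mathbb R^D=V_0\oplus V_1\oplus W$ with
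$$
V_0\supset\textstyle\sum_iK_i,\qquad\dim V_1=2c,\qquad\dim W\ge2^Eb+c .
$$

Let $\theta:X\to V_1$ be the quotient map followed by a smooth embedding of $X/G$, which exists by the strong Whitney theorem. Choose linear isometries $\iota_i:\mathbb R^{n+1}\to K_i$, and set
$$
p(x)=\theta(x)+\sum_{i=1}^E3^i\iota_i(x_i).
$$
The map $p$ is an immersion and separates different orbits, because $\theta$ has both properties. Within an orbit, the difference of two values is $2\sum_{i\in J}3^i\iota_i(x_i)$ for some nonempty $J$. This is nonzero because its last term dominates. So $p$ is an embedding.

**Thickening to a manifold.**

Consider the vector bundle over $X/G$ whose fiber at an orbit is the direct sum of one copy of $\mathbb R^b$ for each point of the orbit. It has rank $2^Eb$. A bundle of rank $\ell$ over a $c$-manifold embeds in the trivial bundle of rank $\ell+c$, so this one embeds in the trivial bundle with fiber $W$.

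We obtain smooth maps $e_1,\dots,e_b:X\to W$ such that, for each $x$, the $2^Eb$ vectors $e_a(gx)$ are linearly independent. Normalize $|e_1|=1$ and put $N(x)=\operatorname{span}_ae_a(x)$. Since $p$ takes values in $W^\perp$, the space $N(x)$ is normal to $p(X)$. Let $\xi(x)$ be the orthogonal complement of $dp(T_xX)\oplus N(x)$. It has dimension $d-c$.

For small $\rho>0$, define
$$
\mathcal M=\big\{p(x)+\rho(u-e_1(x)):\ x\in X,\ u\in\xi(x)\oplus\mathbb Re_1(x),\ |u|=1\big\}.
$$
By the tubular neighborhood theorem, this sphere bundle is a compact embedded $d$-manifold. It contains $p(X)$. Its tangent space at $p(x)$ is $dp(T_xX)\oplus\xi(x)=N(x)^\perp$.

**Persistence under a change of encoders.**

For $K'$ near $K$, choose isometries $\iota_i'$ onto $K_i'$ that are near $\iota_i$. Put $q(x)=\theta(x)+\sum_i3^i\iota'_i(x_i)$. For each $x$, we seek a small vector $w\in\bigoplus_gN(gx)$ such that
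$$
q(gx)+w\in\mathcal M\qquad\text{for all }g\in G.
$$
These are $2^Eb$ equations in $2^Eb$ unknowns, and $w=0$ solves them when $\iota'=\iota$. The linearization there sends $w$ to its orthogonal projections onto the spaces $N(gx)$. It is injective because $w$ lies in their span, and hence it is bijective.

The implicit function theorem and the compactness of $X$ give a unique small solution $w(x)$, for all $x$ and all $\iota'$ near $\iota$. It is continuous in $x$, and it is $G$-invariant by uniqueness. Thus $p'=q+w$ is a continuous map $X\to\mathcal M$ with
$$
p'(x)-p'(\sigma_ix)=2\cdot3^i\iota_i'(x_i)\in K_i'.\tag{10}
$$

**The final estimate.**

Let each $F_i$ be continuous and invariant under $K_i'$, and suppose that some assignment has reconstruction error $\varepsilon$. Let $C_i$ be the closure of the set of $x\in X$ for which $p'(x)$ is assigned to expert $i$. By continuity, $|F_i(p'(x))-p'(x)|\le\varepsilon$ on $C_i$.

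Lemma B.1 gives $i$ and $x$ with $x,\sigma_ix\in C_i$. By (10), $F_i$ takes the same value at $p'(x)$ and $p'(\sigma_ix)$, and these points are at distance at least 6. Hence $\varepsilon\ge3$.

So $\mathcal M$ obstructs every tuple near $K$, and Lemma A.6 gives $r_{\rm univ}(d,E)>r$. ∎
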